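# A short proof of the RING lasso inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RING lasso fits $n$ regression problems jointly, with a penalty on the trace norm of the coefficient matrix. Bochkina and Ritov stated non-asymptotic bounds on its prediction error, its estimation error and its rank. We derive all three from one inequality, for every $n$ and $p$ and with smaller constants. The assumptions, the penalty level and the confidence level are unchanged. The proof uses the singular value decomposition, the Cauchy–Schwarz inequality and the moment generating function of a $\chi^2$ variable. It also avoids two invalid steps of the original argument.

> "Our life is frittered away by detail." H. D. Thoreau

## 1 Introduction

Suppose that we observe
$$Y_i=X_i\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i=(x_{ij\ell})\in\mathbb R^{m\times p}$ is a fixed design, $\beta_i\in\mathbb R^p$ is unknown, and the $\varepsilon_i$ are independent $N(0,\sigma^2I_m)$ vectors. Put $\mathcal B=(\beta_1,\dots,\beta_n)$. For a $p\times n$ matrix $C=(c_1,\dots,c_n)$, let $XC\in\mathbb R^{mn}$ be the vector obtained by stacking $X_1c_1,\dots,X_nc_n$. The model is then $Y=X\mathcal B+\varepsilon$.

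We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the entrywise inner product and norm of vectors or matrices. The trace norm $|||C|||_1$ is the sum of the singular values of $C$, and $\|C\|_{\rm op}$ is the largest of them. The rotation invariant group (RING) lasso of Bochkina and Ritov [3] is
$$\hat{\mathcal B}\in\arg\min_{C\in\mathbb R^{p\times n}}\bigl\{\|Y-XC\|_2^2+\lambda|||C|||_1\bigr\}.\tag{1}$$
Their paper discusses three estimators. We take as its main result the theorem of its Section 4.4, which gives three bounds for (1) under a restricted eigenvalue condition.

Such bounds are usually proved by the scheme of Bickel, Ritov and Tsybakov [2]. One first shows that the penalty dominates the noise matrix
$$M=(X_1^{\mathsf T}\varepsilon_1,\dots,X_n^{\mathsf T}\varepsilon_n).$$
This places the error in a cone, where the eigenvalue condition applies. The scheme is followed in [3] and by Negahban and Wainwright [8]. The shortest argument we know for a prediction bound of this type is that of Koltchinskii, Lounici and Tsybakov [6, Theorem 1]. It uses the subdifferential of the trace norm and still requires $\lambda\ge2\|M\|_{\rm op}$. As Section 2.3 shows, this event need not have the probability asserted in [3]. Bellec, Lecué and Tsybakov [1, Theorem 4.3] need only the median of $\|M\|_{\rm op}$, but they use Gaussian concentration and a three-case cone argument. Neither of these two theorems bounds the rank.

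Our proof does not involve $M$. We project $\varepsilon$ on the range of $X$ and let the squared loss absorb it. The residual is kept on the left side of the resulting inequality, where it controls the rank. No cone, subdifferential, random matrix bound or reduction to the group lasso is needed.

The ingredients have precedents. Projected noise is used in reduced rank regression by Bunea, She and Wegkamp [4]. Giraud [5] noted, for a common design, that an eigenvalue condition on low rank matrices is already an unrestricted one; see also Rohde and Tsybakov [11, Section 3] for the multi-task case. The two-sided splitting of the error is due to Recht, Fazel and Parrilo [10], and our lower bound on the penalty is the one used in [6]. The rank step adapts the count of non-zero lasso coefficients in [2]. Our contribution is the way these are combined.

Section 2 states the result and compares it with [3]. Section 3 extends it to designs that are not block diagonal. The proofs are collected in the Appendix.

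## 2 The RING lasso

### 2.1 The restricted eigenvalue condition

Let $P_V$ denote the orthogonal projection on a subspace $V\subseteq\mathbb R^p$. The condition imposed in [3] is the following.

**Assumption RE2$(s,c_0,\kappa)$.** Here $1\le s\le p$, $c_0>0$, and
$$\kappa=\min\Bigl\{\frac{\|X\Delta\|_2}{\sqrt m\,\|P_V\Delta\|_2}:\ \dim V\le s,\ \Delta\ne0,\ |||(I-P_V)\Delta|||_1\le c_0|||P_V\Delta|||_1\Bigr\}>0 .$$

Since $V$ may point in any direction, this is an ordinary eigenvalue condition.

**Lemma 1.** *The square of the minimum above equals the smallest eigenvalue of the matrices $X_i^{\mathsf T}X_i/m$, $i=1,\dots,n$. In particular, RE2$(s,c_0,\kappa)$ implies*
$$\|XC\|_2\ge\kappa\sqrt m\,\|C\|_2\qquad\text{for all }C\in\mathbb R^{p\times n}.\tag{2}$$
*If $\sum_jx_{ij\ell}^2=m$ for all $i,\ell$, then also $\kappa\le1$.*

### 2.2 Non-asymptotic inequalities

Let $\phi_{\max}$ be the largest eigenvalue of $X^{\mathsf T}X/m$, so that $\|XC\|_2^2\le m\phi_{\max}\|C\|_2^2$.

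**Theorem 1.** *Suppose that $\sum_jx_{ij\ell}^2=m$ for all $i,\ell$, and that RE2$(s,3,\kappa)$ holds with $s=\operatorname{rank}\mathcal B$. Let $\hat{\mathcal B}$ be given by (1), with*
$$\lambda=4\sigma\sqrt{(A+1)mnp},\qquad A>1 .$$
*Then, with probability at least $1-e^{-Anp/8}$, the following hold together:*

$$\text{(a)}\qquad \frac1{mn}\|X(\hat{\mathcal B}-\mathcal B)\|_2^2\le\frac{36(A+1)\sigma^2sp}{\kappa^2m},$$

$$\text{(b)}\qquad \frac1n|||\hat{\mathcal B}-\mathcal B|||_1\le\frac{16\,\sigma\sqrt{A+1}\;s\sqrt p}{\kappa^2\sqrt{mn}},$$

$$\text{(c)}\qquad \operatorname{rank}\hat{\mathcal B}\le\frac{25}4\,\frac{s\,\phi_{\max}}{\kappa^2}.$$

In [3] the constants are $64$, $32$ and $64$, and $n$ or $p$ is required to be large. Theorem 1 therefore contains the statement made there.

**Remark 1.** The proof exploits the size of the $\lambda$ prescribed in [3]. It does not give the faster rate $s(n+p)/(mn)$, which is known for smaller $\lambda$ and well conditioned designs [5, 11]. Indeed, Lemma 1 forces $m\ge p$, and unpenalized least squares also satisfies (a). The benefit of the penalty appears in (b) and (c).

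### 2.3 Comparison with the original argument

Two steps of the proof in [3] do not hold as written.

The first is the assertion that the columns of $M$ are $N(0,m\sigma^2I_p)$. Their covariances are in fact $\sigma^2X_i^{\mathsf T}X_i$, and the difference matters. Take $m=p\ge2$ and
$$X_i^{\mathsf T}X_i=\tfrac m2\,(I_p+\mathbf 1\mathbf 1^{\mathsf T}).$$
The assumptions of Theorem 1 hold with $\kappa^2=1/2$. For $w=\mathbf 1/\sqrt p$, the variable $\|M^{\mathsf T}w\|_2^2$ is distributed as $\frac12\sigma^2m(p+1)\chi_n^2$. Hence
$$P(\|M\|_2>\lambda)\ge P(\|M\|_{\rm op}>\lambda)\ge P\bigl(\chi_n^2>32(A+1)n\bigr).$$
The right side is positive and does not depend on $p$, so it exceeds $e^{-Anp/8}$ for fixed $n$ and large $p$. No argument confined to the event $\|M\|_{\rm op}\le\lambda$ can reach the stated confidence level.

The second step treats the trace norm as additive over $P_V\hat{\mathcal B}$ and $(I-P_V)\hat{\mathcal B}$. For the single column $(1,1)^{\mathsf T}$ and $V$ the first axis, the two parts have trace norm $1$ each, while the whole has trace norm $\sqrt2$.

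**Remark 2.** Section 2.3 of [3] states parallel inequalities for the penalty $\lambda\sum_i\|\beta_i\|_1^\alpha$. For $\alpha=1$ the first theorem there is a standard lasso bound [2]. For $\alpha>1$ it is false as stated. It permits $\lambda=4A\sigma\sqrt{m\log(np)}/(\alpha b^{\alpha-1})$, where $b$ is any upper bound on the $\ell_1$ norms of the true and estimated vectors. For $n=s=1$ and $X_1=\sqrt m\,I_p$, it then asserts that $\|X_1(\hat\beta_1-\beta_1)\|_2^2\le64A^2\sigma^2\log p$ with high probability. But as $b\to\infty$ the estimator tends to least squares, whose error is $\sigma^2\chi^2_p$. This is a contradiction for large $p$.

## 3 General designs

Lemma 1 depends on the block diagonal form of $X$, but the rest of the method does not. In place of the lemma one can use Mirsky's inequality [7], as Oymak, Mohan, Fazel and Hassibi [9] do for low rank recovery conditions. This gives the following extension, which is not needed for Theorem 1.

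**Theorem 2.** *Let $X:\mathbb R^{p\times n}\to\mathbb R^{mn}$ be any linear map with $\|X(e_\ell e_i^{\mathsf T})\|_2^2=m$ for all $i,\ell$. Let $Y=X\mathcal B+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_{mn})$. If RE2$(s,3,\kappa)$ holds with $s=\operatorname{rank}\mathcal B$, then the conclusion of Theorem 1 holds, with the same $\lambda$, for every minimizer in (1).*

## A Appendix

### A.1 The sign of a matrix

Let $C=\sum_{k=1}^rd_ku_kv_k^{\mathsf T}$ be a singular value decomposition with all $d_k>0$. Put $\operatorname{sgn}C=\sum_{k=1}^ru_kv_k^{\mathsf T}$, and $\operatorname{sgn}0=0$. Then, for every matrix $D$ of the same size,
$$\|\operatorname{sgn}C\|_2^2=\operatorname{rank}C,\qquad\langle\operatorname{sgn}C,C\rangle=|||C|||_1,\qquad\langle\operatorname{sgn}C,D\rangle\le|||D|||_1.\tag{3}$$
The first two relations follow from orthonormality. For the third, expand $D$ in its own singular vectors and use $u^{\mathsf T}(\operatorname{sgn}C)v\le1$ for unit vectors $u,v$. By Cauchy–Schwarz, the first two also give $|||C|||_1\le\sqrt{\operatorname{rank}C}\,\|C\|_2$.

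### A.2 Proofs of Section 2

**Proof of Lemma 1.** Let $\mu$ be the smallest eigenvalue, attained in group $i$ at a unit vector $w$. Summing over columns gives
$$\|X\Delta\|_2^2\ge m\mu\|\Delta\|_2^2\ge m\mu\|P_V\Delta\|_2^2$$
for all $\Delta$ and $V$. Equality holds for $\Delta=we_i^{\mathsf T}$ and $V=\operatorname{span}\{w\}$, and this pair is admissible because $(I-P_V)\Delta=0$. So $\kappa^2=\mu$, and (2) follows. A symmetric matrix with unit diagonal has smallest eigenvalue at most $1$. ∎

**Proof of Theorem 1.** Let $\xi$ be the orthogonal projection of $\varepsilon$ on the range of $X$. By Pythagoras' theorem, $\hat{\mathcal B}$ minimizes
$$F(C)=\|\xi-X(C-\mathcal B)\|_2^2+\lambda|||C|||_1 .$$
The variable $\|\xi\|_2^2/\sigma^2$ is $\chi^2$ with at most $np$ degrees of freedom. Since $Ee^{\chi_d^2/4}=2^{d/2}$ and $\frac12\log2<\frac38<\frac{A+2}8$, Markov's inequality gives
$$P\bigl(\|\xi\|_2^2>(A+1)\sigma^2np\bigr)\le2^{np/2}e^{-(A+1)np/4}\le e^{-Anp/8}.$$
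We work on the complementary event. Put
$$\Delta=\hat{\mathcal B}-\mathcal B,\qquad u=\|X\Delta\|_2,\qquad\rho=\|\xi-X\Delta\|_2,\qquad t=\frac{\lambda\sqrt s}{\kappa\sqrt m}.$$
From $\kappa\le1\le s$ and from (2), respectively,
$$\|\xi\|_2\le\frac{\lambda}{4\sqrt m}\le\frac t4,\qquad\lambda\sqrt s\,\|\Delta\|_2\le tu.\tag{4}$$

Let $P$ and $Q$ project on the orthogonal complements of the column space and the row space of $\mathcal B$, and let $T=P\hat{\mathcal B}Q=P\Delta Q$. The left and right singular vectors of $T$ are orthogonal to those of $\mathcal B$, so $\operatorname{sgn}(\mathcal B+T)=\operatorname{sgn}\mathcal B+\operatorname{sgn}T$. Also $\langle\operatorname{sgn}T,\hat{\mathcal B}\rangle=\langle\operatorname{sgn}T,P\hat{\mathcal B}Q\rangle=|||T|||_1$. Hence, by (3) and Cauchy–Schwarz,
$$|||\hat{\mathcal B}|||_1\ge\langle\operatorname{sgn}\mathcal B,\mathcal B+\Delta\rangle+|||T|||_1\ge|||\mathcal B|||_1-\sqrt s\,\|\Delta\|_2+|||T|||_1 .$$
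Substituting this in $F(\hat{\mathcal B})\le F(\mathcal B)$ and using (4), we obtain
$$\rho^2+\lambda|||T|||_1\le\|\xi\|_2^2+tu.\tag{5}$$
All three bounds come from (5).

(a) Since $\rho^2\ge(u-\|\xi\|_2)^2$, inequality (5) gives $u^2\le(t+2\|\xi\|_2)u$. Thus $u\le3t/2$, which is (a), because $t^2=16(A+1)\sigma^2nps/\kappa^2$. Putting this back in (5),
$$\rho^2+\lambda|||T|||_1\le\tfrac{25}{16}\,t^2.\tag{6}$$

(b) The matrix $\Delta-T=(I-P)\Delta+P\Delta(I-Q)$ has rank at most $2s$. It is orthogonal to $T$, so $\|\Delta-T\|_2\le\|\Delta\|_2$. By (4) and (6),
$$\lambda|||\Delta|||_1\le\lambda|||T|||_1+\lambda\sqrt{2s}\,\|\Delta\|_2\le\bigl(\tfrac{25}{16}+\tfrac32\sqrt2\bigr)t^2\le4t^2 .$$
So $|||\Delta|||_1\le4\lambda s/(\kappa^2m)$, which is (b).

(c) Let $r=\operatorname{rank}\hat{\mathcal B}$ and $S=\operatorname{sgn}\hat{\mathcal B}$. For small $h>0$, subtracting $hS$ lowers each of the $r$ non-zero singular values of $\hat{\mathcal B}$ by $h$. Therefore
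$$0\le F(\hat{\mathcal B}-hS)-F(\hat{\mathcal B})=2h\langle\xi-X\Delta,XS\rangle+h^2\|XS\|_2^2-\lambda hr .$$
Dividing by $h$ and letting $h\to0$ gives $\lambda r\le2\rho\|XS\|_2\le2\rho\sqrt{m\phi_{\max}r}$. By (6),
$$r\le\frac{4m\phi_{\max}\rho^2}{\lambda^2}\le\frac{25}4\,\frac{s\,\phi_{\max}}{\kappa^2}.\qquad∎$$

### A.3 Proof of Section 3

**Proof of Theorem 2.** Applying RE2 to the matrix $e_1e_1^{\mathsf T}$ with $V=\operatorname{span}\{e_1\}$ shows that $\kappa\le1$. We keep the event and the notation of the preceding proof, so that again $\|\xi\|_2\le t/4$. Step (c) used only the bound on $\rho$. It is therefore enough to show that
$$u\le\tfrac32t,\qquad\rho\le\tfrac54t,\qquad\lambda|||\Delta|||_1\le4t^2.\tag{7}$$

Write $d_1(C)\ge d_2(C)\ge\cdots$ for the singular values of $C$. Mirsky's inequality [7] states that $\sum_k|d_k(C)-d_k(D)|\le|||C-D|||_1$ for any two matrices of the same size. Put $a=\sum_{k\le s}d_k(\Delta)$ and $b=\sum_{k>s}d_k(\Delta)$. Taking $C=\mathcal B$ and $D=-\Delta$ gives $|||\hat{\mathcal B}|||_1\ge|||\mathcal B|||_1-a+b$. Then $F(\hat{\mathcal B})\le F(\mathcal B)$ yields
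$$\rho^2+\lambda b\le\|\xi\|_2^2+\lambda a.\tag{8}$$

Suppose that $b\le3a$. Applying RE2 with $V$ spanned by the first $s$ left singular vectors of $\Delta$ gives $\lambda a\le\lambda\sqrt s\,\|P_V\Delta\|_2\le tu$. So (5) holds with $b$ in place of $|||T|||_1$. As in step (a), $u\le3t/2$ and $\rho^2+\lambda b\le25t^2/16$. Finally, $\lambda(a+b)\le(\frac32+\frac{25}{16})t^2$, and (7) follows.

Suppose that $b>3a$. Then $b-a\ge(a+b)/2$, and (8) gives $\rho^2+\frac\lambda2|||\Delta|||_1\le t^2/16$. Since $u\le\rho+\|\xi\|_2\le t/2$, (7) follows again. ∎
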